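# The Maximum Rank of a Tensor with Many Small Modes over a Fixed Finite Field

Claude

*Autonomous unpublished manuscript*

## Abstract

The largest rank of an $n_1\times\cdots\times n_d$ tensor over a fixed finite field $\mathbb F_q$ is determined asymptotically, when the number $d$ of modes tends to infinity and the dimensions $n_\alpha\ge2$ remain bounded. It is shown to be

$$(1+o(1))\,\frac{n_1\cdots n_d}{\sum_{\alpha=1}^d\log_q\frac{q^{n_\alpha}-1}{(q-1)n_\alpha}},$$

and almost every tensor is shown to have asymptotically this rank. Thus the counting lower bound is sharp, and in this regime the best bound on the rank of a tensor in terms of the ranks of its unfoldings is obtained.

Two results of independent interest are used. The first states that sums of random rank-one tensors have nearly the largest possible entropy, up to a small constant fraction of the critical number of terms. The second, which rests on the polynomial Freiman–Ruzsa theorem, states that the entropy of basis-invariant random tensors polarizes at a rate independent of their size. The proof is probabilistic and does not give an efficient decomposition algorithm.

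When restricted to $2\times\cdots\times2$ tensors over $\mathbb F_2$, the main result determines the Shannon function for exclusive-or sums of products. Every Boolean function of $d$ variables is a sum modulo 2 of at most $(1+o(1))\,2^d/(d\log_2\frac32)$ products of literals, and almost every function needs asymptotically that many.

## 1 Introduction

We begin, in Section 1.1, with the relevant facts about tensor rank. In Section 1.2 we describe two results on random tensors, and in Section 1.3 we state the main theorem, which is deduced from them. Section 1.4 outlines the rest of the paper.

### 1.1 Review of Tensor Rank

Throughout, a prime power $q$ and an integer $b\ge2$ are fixed, and $\mathbb F=\mathbb F_q$. Logarithms written $\log$, entropies $H$, and Kullback–Leibler divergences $\mathrm{KL}$ are taken to base $q$. We use the following definitions.

- A *format* is a tuple $\mathbf n=(n_1,\dots,n_d)$ with $2\le n_\alpha\le b$. Its tensor space is $L=\mathbb F^{n_1}\otimes\cdots\otimes\mathbb F^{n_d}$, and we set
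$$N=\prod_\alpha n_\alpha,\qquad M=\prod_\alpha\frac{q^{n_\alpha}-1}{q-1},\qquad \Lambda=\log\frac MN .$$
Note that $d\log\frac32\le\Lambda\le bd$.

- The set $S\subset L$ of *rank-one tensors* consists of the products $x_1\otimes\cdots\otimes x_d$ of nonzero vectors. It has $(q-1)M$ elements, and the group $G=\prod_\alpha GL_{n_\alpha}(\mathbb F)$ acts on it transitively.

- The *rank* of $\mathcal A\in L$ is the least number of elements of $S$ with sum $\mathcal A$. We write $B(r)$ for the set of tensors of rank at most $r$, and $R(\mathbf n)$ for the maximum rank in $L$.

- The *$\alpha$-rank* of a tensor is the dimension of the span of its fibers along mode $\alpha$. A tensor lies in the tensor product of these spans. Hence $R(\mathbf n)$ is also the largest rank of a tensor, of any size, whose $\alpha$-ranks are at most $n_1,\dots,n_d$.

Asymptotic notation refers to $d\to\infty$ and is uniform over formats. Constants may depend on $q$, $b$, and any accuracy parameter that has been fixed. When some modes are removed, the objects belonging to the remaining format are denoted $L',N',\Lambda'$, and so on.

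For $1\le r\le M$ we have $|B(r)|\le\sum_{i\le r}\binom Mi(q-1)^i\le(eqM/r)^r$. Consequently, for every fixed $\tau>0$,

$$\log|B(\tau N/\Lambda)|\le(1+o(1))\,\tau N. \tag{1}$$

Since $\log|L|=N$, it follows that $R(\mathbf n)\ge(1-o(1))N/\Lambda$. The question is whether this many terms suffice.

**Remark:** Drineas and Mahoney [9] approximate a real $d$-mode tensor by one whose $\alpha$-ranks are small, and they point out how little is known about the relation between the $\alpha$-ranks and the rank. Their references on this point include Howell [16] and Håstad [15], both of whom treat finite fields. We study that relation over finite fields, for small $\alpha$-ranks and many modes.

**Remark:** Over $\mathbb C$, the generic rank differs from the parameter count $N/(1+\sum_\alpha(n_\alpha-1))$ by $O(d)$ [5], and the maximum rank is at most twice the generic rank [4]. Buczyński and Michałek [6] study the asymptotics of the maximum rank of three-way tensors by means of a decomposition of zero with surjective differential. These arguments depend on tangent spaces and generic points, and they give no decompositions over a fixed finite field.

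### 1.2 Two Results on Random Tensors

The following results are stated precisely and proved in Section 2.

- *Sparse sums.* For every $\epsilon>0$ there is a constant $\tau>0$ such that, for large $d$,
$$\log|B(\tau N/\Lambda)|\ge(1-\epsilon)\tau N .$$
That is, (1) is nearly tight when $\tau$ is small. This is Theorem 2.

- *Polarization.* Take independent copies of a random tensor whose distribution is $G$-invariant and whose entropy is $tN$, and combine them by a Kronecker product of $\ell$ elementary matrices. Then about a fraction $t$ of the outputs have, jointly, nearly full entropy. The normalized error decreases exponentially in $\ell$, at a rate that does not depend on $N$. This is Theorem 3.

**Remark:** Both proofs use ideas from coding theory. The first amplifies a weak test by applying it to many nearly independent views, as Abbe and Sandon [1] do for Reed–Muller codes. The second concerns Arıkan's polar transform [3]. Its key step combines the polynomial Freiman–Ruzsa theorem [12, 13] with a symmetry argument, an idea due to Abbe, Sandon, Shashkov, and Viazovska [2].

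### 1.3 Summary of the Main Result

The following theorem is proved in Section 3.2.

**Theorem 1** *Fix a prime power $q$, an integer $b\ge2$, and $0<\epsilon<1$. There is a $d_0$ such that the following hold over $\mathbb F_q$ whenever $d\ge d_0$ and $2\le n_1,\dots,n_d\le b$.*

- *Every $n_1\times\cdots\times n_d$ tensor has rank at most $(1+\epsilon)N/\Lambda$.*
- *The fraction of these tensors with rank at most $(1-\epsilon)N/\Lambda$ is at most $q^{-\epsilon N/2}$.*

*In particular, for fixed $q$ and $n\ge2$,*

$$R(n,\dots,n)=(1+o(1))\,\frac{n^d}{d\,\log_q\frac{q^n-1}{(q-1)n}}\qquad(d\to\infty). \tag{2}$$

**Remark:** To our knowledge, the leading constant in (2) was not previously known for any $q$ and $n$. The case $q=n=2$ is a classical problem in the complexity of Boolean functions, for which the order of magnitude was known. It is discussed in Section 4.

### 1.4 Outline of the Paper

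Section 2 contains the two results on random tensors. In Section 3 we prove Theorem 1 and discuss it. In Section 4 we restrict it to Boolean functions and compare it with earlier bounds. Section 5 is a short conclusion.

## 2 The Entropy of Random Tensors

Section 2.1 introduces a family of rank-one tensors that will be used twice. Sections 2.2 and 2.3 each describe a random construction and then bound its entropy.

### 2.1 Triangular Rank-One Tensors

Index the entries of a tensor by $V=\prod_\alpha\{0,\dots,n_\alpha-1\}$, and call $|v|=\sum_\alpha v_\alpha$ the *level* of $v\in V$. Let $1_\alpha$ be the $\alpha$-th unit vector of $\mathbb Z^d$. For $\xi\in\mathbb F^d$ define

$$y_v(\xi)=\bigotimes_\alpha\left(e_{v_\alpha}+\xi_\alpha e_{v_\alpha-1}\right)\in S,\qquad e_{-1}=0. \tag{3}$$

This tensor has entry $1$ at $v$, and entry $\xi_\alpha$ at $v-1_\alpha$ if $v_\alpha\ge1$. All its other nonzero entries have level at most $|v|-2$.

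For $C\subseteq V$, let $\partial C=\{v-1_\alpha: v\in C,\ v_\alpha\ge1\}$. If $C$ contains each index independently with probability $\sigma$, then

$$\mathbf E|C|=\sigma N,\qquad \mathbf E|V\setminus\partial C|=N\prod_\alpha\left(1-\sigma\left(1-\tfrac1{n_\alpha}\right)\right)\le Ne^{-\sigma d/2}. \tag{4}$$

### 2.2 Sparse Sums of Rank-One Tensors

For $r>0$, let $\mathcal X_r$ be the sum of a Poisson number, with mean $r$, of independent uniform elements of $S$. Equivalently, $\mathcal X_r=\sum_{y\in S}Z_y\,y$, where the $Z_y$ are independent Poisson variables of mean $r/|S|$.

By Chebyshev's inequality, $\mathcal X_r$ lies outside $B((1+\gamma)r)$ with probability at most $1/(\gamma^2r)$. Therefore, for every $\gamma>0$,

$$H(\mathcal X_r)\le\log|B((1+\gamma)r)|+\frac N{\gamma^2r}+1. \tag{5}$$

The main result of this subsection is the following.

**Theorem 2** *For every $\epsilon>0$ there is a $\tau>0$ such that, for every format with $d$ sufficiently large,*

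$$\log|B(\tau N/\Lambda)|\ge(1-\epsilon)\tau N.$$

Let $p_r$ be the probability mass function of $\mathcal X_r$, which is everywhere positive. For a fixed $x\in S$ put

$$D(r)=\mathrm{KL}(\mathcal X_r+x\,\|\,\mathcal X_r).$$

Since $G$ is transitive on $S$, this quantity does not depend on $x$. It measures how well one additional term can be detected.

**Lemma 1** *The function $D$ is nonincreasing, and it has the following properties.*

1. *$H(\mathcal X_r)\ge rD(r)$.*
2. *If $y_1,\dots,y_s$ are independent random elements of $S$, with any distributions, then $H(y_1+\cdots+y_s)\le H(\mathcal X_r)+sD(r)$.*
3. *If $r\le M$, then $p_r(\mathcal A-x)\le(e|S|/r)\,p_r(\mathcal A)$ for all $\mathcal A\in L$.*

*Proof:* Increasing $r$ adds independent noise, so $D$ is nonincreasing by the data processing inequality.

For the first property, note that $\frac{d}{dr}p_r(\mathcal A)=\mathbf E_x\,p_r(\mathcal A-x)-p_r(\mathcal A)$, where $x$ is uniform in $S$. Hence

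$$\frac d{dr}H(\mathcal X_r)=\mathbf E\left[-\log p_r(\mathcal X_r+x)\right]-H(\mathcal X_r)=D(r).$$

Integrating and using monotonicity gives the claim.

For the second, take the $y_i$ independent of $\mathcal X_r$, and let $\mathcal W=\mathcal X_r+y_1+\cdots+y_{i-1}$. The difference $H(\mathcal W+y_i)-H(\mathcal W)$ is the mutual information between $y_i$ and $\mathcal W+y_i$. It is therefore at most the average, over the values $x$ of $y_i$, of $\mathrm{KL}(\mathcal W+x\,\|\,\mathcal W)\le D(r)$. Sum over $i$ and use $H(\sum y_i)\le H(\mathcal X_r+\sum y_i)$.

For the third, write $\mathcal X_r=\zeta x+\mathcal W$, where $\zeta x$ collects the terms proportional to $x$. Their number is Poisson with mean $r/M\le1$, so $\zeta$ takes each value in $\mathbb F$ with probability at least $r/(e|S|)$. Thus

$$p_r(\mathcal A)\ge\frac r{e|S|}\Pr[\mathcal W\in\mathcal A+\mathbb Fx]\ge\frac r{e|S|}\,p_r(\mathcal A-x).$$

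◇

We first bound $D(r)$ from below to within a constant factor.

**Lemma 2** *If $d$ is sufficiently large and $r\le N/(15\Lambda)$, then $D(r)\ge d/6$.*

*Proof:* By monotonicity we may take $r=N/(15\Lambda)$. Then (1) and (5), with $\gamma=1$, give $H(\math7X_r)\le N/6$.

For $C\subseteq V$, let $\mathcal Y=\sum_{v\in C}y_v(\xi_v)$, where the $\xi_v\in\mathbb F^d$ are independent and uniform. Fix a level $w$ and condition on all $\xi_v$ with $|v|\ge w+2$. This determines the entries of $\mathcal Y$ at levels above $w$. The entry at an index $u$ of level $w$ is a determined constant plus

$$\sum_{\alpha:\,u+1_\alpha\in C}(\xi_{u+1_\alpha})_\alpha .$$

These sums involve disjoint sets of variables, and they are nonempty for $u\in\partial C$. The chain rule, applied from the highest level downward, gives $H(\mathcal Y)\ge|\partial C|$.

By Lemma 1, therefore, $|\partial C|\le N/6+|C|\,D(r)$ for every $C$. Average this inequality using (4) with $\sigma=1/d$. Since $1-e^{-1/2}>1/3$, we obtain $N/3\le N/6+ND(r)/d$.

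◇

To amplify this bound we use Finner's inequality [11], in the following form. Suppose that $\omega$ is drawn from a distribution on a finite set, and that each $f_\omega$ is a $\{0,1\}$-valued function of a subset of a finite family of independent variables. Suppose that each variable belongs to this subset with probability at most $\theta$ over $\omega$. Then, for every real $s$,

$$\mathbf E\exp\Big(\frac s\theta\sum_\omega\Pr[\omega]f_\omega\Big)\le\prod_\omega\left(\mathbf E\,e^{sf_\omega}\right)^{\Pr[\omega]/\theta}. \tag{6}$$

*Proof of Theorem 2:* We prove the statement with $4\epsilon$ in place of $\epsilon$, for $\epsilon<1/4$. Put $a=1/(14b)$. Choose $0<\Delta<1$ so that $\Delta\log(eq^b/\Delta)\le\epsilon\log\frac32$. Then choose an integer $j$ so large that $\theta=(1-\Delta/q)^j$ satisfies

$$e^{-a/(20\theta)}\le\epsilon,\qquad \frac a{56\,\theta}\ge2b. \tag{7}$$

Let $\tau_0=b^{-j}/15$ and $r=\tau_0N/\Lambda$, and fix $x=x_1\otimes\cdots\otimes x_d\in S$. We construct a test that distinguishes $\mathcal X_r+x$ from $\mathcal X_r$.

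*Weak tests.* A *view* $\omega$ consists of a uniformly random set $J$ of $j$ modes and, independently for each $\alpha\in J$, a uniformly random linear form $\phi_\alpha$ with $\phi_\alpha(x_\alpha)=1$. Let $\pi_\omega:L\to L'$ contract the modes in $J$ with these forms. Then $x'=\pi_\omega x$ has rank one.

Fix $\omega$. A uniform element of $S$ has a nonzero image with probability at least $2^{-j}$, and in that case its image is uniform in $S'$. Thus $\pi_\omega\mathcal X_r$ is the Poisson sum in the smaller format, with a mean $r'$ satisfying

$$2^{-j}r\le r'\le r\le N'/(15\Lambda').$$

Let $p'$ be its mass function, and let $\lambda(\mathcal A)=\log\big(p'(\mathcal A-x')/p'(\mathcal A)\big)$. For large $d$, Lemma 2 shows that $\lambda(\pi_\omega(\mathcal X_r+x))$ has mean at least $d/7$. Lemma 1 shows that $\lambda\le\log(e|S'|/r')\le bd$ everywhere. Hence the set $E_\omega=\{\lambda\ge d/14\}$ satisfies

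$$\Pr[\pi_\omega(\mathcal X_r+x)\in E_\omega]\ge a,\qquad \Pr[\pi_\omega\mathcal X_r\in E_\omega]\le q^{-d/14}. \tag{8}$$

*Near and far terms.* Call $y\in S$ *near* if there are fewer than $\Delta d$ modes in which $y_\alpha$ is not proportional to $x_\alpha$, and *far* otherwise. The probability $\nu$ that $\mathcal X_r$ has a near term satisfies

$$\nu\le\frac rM\sum_{i\le\Delta d}\binom di q^{bi}\le\frac NM\left(\frac{eq^b}\Delta\right)^{\Delta d}\le q^{-(1-\epsilon)\Lambda}. \tag{9}$$

If $y_\alpha$ is not proportional to $x_\alpha$, then $\phi_\alpha(y_\alpha)$ is uniform in $\mathbb F$. Thus $\Pr_\omega[\pi_\omega y\ne0]=\mathbf E_J\prod_{\alpha\in J}s_\alpha$, where $s_\alpha=1-1/q$ in such modes and $s_\alpha=1$ in the others. By Maclaurin's inequality this is at most $(\sum_\alpha s_\alpha/d)^j$. In particular,

$$\Pr_\omega[\pi_\omega y\ne0]\le\theta\qquad\text{for every far }y. \tag{10}$$

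*Combining the tests.* Define $F(\mathcal A)=\Pr_\omega[\pi_\omega\mathcal A\in E_\omega]$, and let $\mathcal X^{\rm far}$ be the sum of the far terms of $\mathcal X_r$. Let $f_\omega$ and $f_\omega^+$ be the indicators of the events $\pi_\omega\mathcal X^{\rm far}\in E_\omega$ and $\pi_\omega(\mathcal X^{\rm far}+x)\in E_\omega$, respectively.

Each indicator depends only on the variables $Z_y$ with $y$ far and $\pi_\omega y\ne0$. By (10), inequality (6) applies to both families. The near and far terms are independent, so (8) and (9) give, for large $d$,

$$\mathbf Ef_\omega\le\frac{q^{-d/14}}{1-\nu}\le2q^{-d/14},\qquad \mathbf Ef^+_\omega\ge a-\nu\ge\frac a2.$$

Apply (6) to the $f_\omega$ with $e^s=q^{d/14}$, so that $\mathbf Ee^{sf_\omega}\le3$. Markov's inequality and (7) give

$$\Pr[F(\mathcal X^{\rm far})\ge a/4]\le3^{1/\theta}q^{-ad/(56\theta)}\le q^{-\Lambda}.$$

Apply (6) to the $f^+_\omega$ with $s=-1$, so that $\mathbf Ee^{-f^+_\omega}\le1-(1-e^{-1})a/2\le e^{-3a/10}$. This gives

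$$\Pr[F(\mathcal X^{\rm far}+x)<a/4]\le e^{a/(4\theta)-3a/(10\theta)}\le\epsilon.$$

Restoring the near terms, the set $E=\{F\ge a/4\}$ satisfies

$$\Pr[\mathcal X_r\in E]\le2q^{-(1-\epsilon)\Lambda},\qquad \Pr[\mathcal X_r+x\in E]\ge1-\epsilon-\nu .$$

By the data processing inequality, for large $d$,

$$D(r)\ge\Pr[\mathcal X_r+x\in E]\,\log\frac1{\Pr[\mathcal X_r\in E]}-\log2\ge(1-3\epsilon)\Lambda.$$

Lemma 1 now gives $H(\mathcal X_r)\ge(1-3\epsilon)\tau_0N$. Set $\tau=(1+\epsilon)\tau_0$ and use (5) with $\gamma=\epsilon$ to conclude that

$$\log|B(\tau N/\Lambda)|\ge(1-3\epsilon)\tau_0N-O(d)\ge(1-4\epsilon)\tau N.$$

◇

**Remark:** A contraction reduces the dimension faster than it reduces the number of terms. This is why the argument requires $\tau$ to be small, and why a second idea is needed to reach $\tau=1$.

### 2.3 Polarizing Invariant Random Tensors

For $k\ge2$, let $P_k$ be the matrix of the invertible map

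$$(z_0,z_1,\dots,z_{k-1})\mapsto(z_0-z_1,z_1,\dots,z_{k-1}).$$

The PolarizeTensors algorithm applies a Kronecker product of these matrices to independent random tensors.

> **PolarizeTensors Algorithm**
>
> **Data:** a random tensor $\mathcal X\in L$, and a second format $(k_1,\dots,k_\ell)$ with index set $U$ of size $Q=k_1\cdots k_\ell$.
>
> **Result:** random tensors $\mathcal Y_u\in L$, $u\in U$.
>
> 1. Draw independent copies $\mathcal X_w$, $w\in U$, of $\mathcal X$.
> 2. Let $P=P_{k_1}\otimes\cdots\otimes P_{k_\ell}$.
> 3. Return $\mathcal Y_u=\sum_{w\in U}P_{uw}\mathcal X_w$ for each $u\in U$.

Algorithm 1: The PolarizeTensors Algorithm.

**Theorem 3** *There is a constant $0<\rho<1$, depending only on $q$ and $b$, with the following property. Suppose that the distribution of $\mathcal X$ is $G$-invariant and that $H(\mathcal X)=tN$. Then there is a set $I\subseteq U$ such that the outputs $\mathcal Y_I=(\mathcal Y_u)_{u\in I}$ of Algorithm 1 satisfy*

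$$|I|\ge(t-\rho^\ell)Q,\qquad H(\mathcal Y_I)\ge(|I|-\rho^\ell Q)N. \tag{11}$$

For independent random elements of $L$, the entropic Ruzsa distance is

$$\operatorname{dist}(\mathcal X,\mathcal Y)=H(\mathcal X-\mathcal Y)-\tfrac12H(\mathcal X)-\tfrac12H(\mathcal Y).$$

We regard it as a function of the two distributions. It is symmetric, satisfies the triangle inequality, and is at least $\frac12|H(\mathcal X)-H(\mathcal Y)|$; see [12].

Let $\mathcal U_W$ denote a uniform element of an additive subgroup $W$. We use the entropic polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners, and Tao ([12] in characteristic 2, and [13] in general). It provides a constant $c$, depending only on the characteristic, such that every random element $\mathcal X$ of a finite-dimensional vector space over $\mathbb F$ admits an additive subgroup $W$ with

$$\operatorname{dist}(\mathcal X,\mathcal U_W)\le c\operatorname{dist}(\mathcal X,\mathcal X). \tag{12}$$

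The next lemma shows that a subgroup of intermediate size cannot be nearly $G$-invariant.

**Lemma 3** *If $W$ is an additive subgroup of $L$ with $\log|W|=sN$, and $g$ is uniform in $G$, then $\mathbf E\log|W\cap gW|\le s^2N$.*

*Proof:* Every square matrix over $\mathbb F$ is a sum of invertible matrices. Hence every linear map on $L$ is a sum of elements of $G$, and the only $G$-invariant additive subgroups are $0$ and $L$.

For additive subgroups $T$, define $\psi(T)=s\log|T|-\mathbf E\log|T\cap gW|$. We have $|T+T'||T\cap T'|=|T||T'|$, and $(T+T')\cap gW$ contains $(T\cap gW)+(T'\cap gW)$. It follows that

$$\psi(T+T')+\psi(T\cap T')\le\psi(T)+\psi(T').$$

The minimizers of $\psi$ are therefore closed under sums. Since $\psi$ is $G$-invariant, its largest minimizer is $G$-invariant, and so equals $0$ or $L$. But $\psi(0)=\psi(L)=0$, so $\psi(W)\ge0$.

◇

**Lemma 4** *There is a constant $0<\kappa\le1/4$, depending only on $q$, with the following property. Let $\mathcal Y\in L$ be random, and let $Z$ be a random tuple of elements of $L$, such that their joint distribution is invariant under the simultaneous action of $G$. If $H(\mathcal Y\mid Z)=tN$ and $(\mathcal Y',Z')$ is an independent copy of $(\mathcal Y,Z)$, then*

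$$H(\mathcal Y-\mathcal Y'\mid Z,Z')-H(\mathcal Y\mid Z)\ge\kappa\,t(1-t)N.$$

*Proof:* Let $\delta$ be the left side, and let $\mathcal Y_z$ denote $\mathcal Y$ conditioned on $Z=z$. Then $\delta=\mathbf E_{z,z'}\operatorname{dist}(\mathcal Y_z,\mathcal Y_{z'})$.

Choose $z_0$ with $\mathbf E_z\operatorname{dist}(\mathcal Y_z,\mathcal Y_{z_0})\le\delta$. The triangle inequality gives $\operatorname{dist}(\mathcal Y_{z_0},\mathcal Y_{z_0})\le2\delta$. By (12) and the triangle inequality, there is a subgroup $W$ with

$$\mathbf E_z\operatorname{dist}(\mathcal Y_z,\mathcal U_W)\le\delta_1:=(2c+1)\delta. \tag{13}$$

By invariance, (13) also holds with $gW$ in place of $W$. Therefore, for every $g\in G$,

$$\log|W|-\log|W\cap gW|=\operatorname{dist}(\mathcal U_W,\mathcal U_{gW})\le2\delta_1.$$

Writing $\log|W|=sN$, Lemma 3 gives $s(1-s)N\le2\delta_1$. Also, (13) implies $|s-t|N\le2\delta_1$. Thus $t(1-t)N\le4\delta_1$, and we may take $\kappa=1/(8c+4)$.

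◇

*Proof of Theorem 3:* Order $U$ lexicographically, and put

$$t_u=H\big(\mathcal Y_u\mid(\mathcal Y_w)_{w<u}\big)/N\in[0,1].$$

Since $P$ is invertible, the average of the $t_u$ is $t$.

Consider appending a mode of dimension $k$ to the second format. This takes $k$ independent copies of the previous output and applies $P_k$ to the $k$ copies of each $\mathcal Y_u$. The new outputs preceding the index $(u,0)$ carry exactly the same information as the $k$ copies of $(\mathcal Y_w)_{w<u}$. Hence, by the chain rule,

$$t_{(u,0)}=t_u+\delta_u,\qquad t_{(u,1)}=t_u-\delta_u,\qquad t_{(u,i)}=t_u\quad(i\ge2).$$

The simultaneous action of $G$ commutes with $P$, so Lemma 4 gives $\delta_u\ge\kappa t_u(1-t_u)$.

We use the potential $\varphi(s)=\sqrt{s(1-s)}$, as in [14]. Let $0<s<1$ and $\delta=\kappa\varphi(s)^2$. On $[s-\delta,s+\delta]$ we have $\varphi^2\le2\varphi(s)^2$, and so $-\varphi''=1/(4\varphi^3)\ge1/(12\varphi(s)^3)$. Taylor's theorem gives

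$$\tfrac12\big(\varphi(s+\delta)+\varphi(s-\delta)\big)\le(1-\kappa^2/24)\,\varphi(s).$$

By concavity this also holds for larger $\delta$. If $t_u\in\{0,1\}$, then $\delta_u=0$. Each appended mode therefore multiplies the average of $\varphi(t_u)$ by at most $\rho=1-\kappa^2/(12b)$.

Let $I=\{u:t_u\ge1/2\}$. Since $\min(s,1-s)\le\varphi(s)$, we obtain

$$\sum_{u\in I}(1-t_u)+\sum_{u\notin I}t_u\le\rho^\ell Q.$$

Both parts of (11) follow, because $\sum_ut_u=tQ$ and $H(\mathcal Y_I)\ge N\sum_{u\in I}t_u$.

◇

**Remark:** Invariance cannot be omitted. If $\mathcal X$ is uniform on a subspace of $L$, then the outputs are independent and uniform on that subspace, and no polarization occurs.

## 3 Analysis and Discussion of the Main Rank Bound

We describe the plan of the proof in Section 3.1, carry it out in Section 3.2, and comment on the result in Section 3.3.

### 3.1 Elaboration on the Main Result

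Removing $o(d)$ modes changes $\Lambda$ by a factor $1-o(1)$. We may therefore set a few modes aside and use them to combine tensors on the remaining modes. This is done three times.

1. A constant number of modes is used to pass from Theorem 2 to a set of $q^{(1-\epsilon)N}$ tensors of the desired rank.
2. A further $O(\log d)$ modes are used to pass from this set to the average tensor.
3. A constant number of modes is used to pass from the average tensor to every tensor.

In each step, a tensor is regarded as an array of *slices* in $L'$, indexed by the modes that have been set aside.

### 3.2 Proof of Theorem 1

The second statement of the theorem follows from (1). The first requires two lemmas.

**Lemma 5** *For every $\epsilon>0$ and every format with $d$ sufficiently large,*

$$\log|B((1+\epsilon)N/\Lambda)|\ge(1-\epsilon)N.$$

*Proof:* Let $0<\eta<1/10$, and let $\tau$ be given by Theorem 2 with accuracy $\eta$. Choose $\ell$ with $\rho^\ell\le\eta\tau/2$, and put $Q=2^\ell$ and $\sigma=\eta/(2Q)$. Choose $k$ with $e^{-\sigma k/2}\le\eta/2$. None of these numbers depends on $d$.

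Set aside the first $k$ modes. Let $V_0$ be their index set and $N_0=|V_0|$, so that $N=N_0N'$.

*A large set of tuples.* Let $r=\tau N'/\Lambda'$. The uniform distribution on $B'(r)$ is $G'$-invariant and has entropy at least $(1-\eta)\tau N'$. Apply Theorem 3 to it, with the auxiliary format $(2,\dots,2)$ of length $\ell$. We obtain a set $I\subseteq U$ whose size $K$ satisfies

$$(1-2\eta)\tau Q\le K\le Q.$$

The set of possible values of $\mathcal Y_I$ is

$$\Omega=\Big\{\Big(\sum_{w\in U}P_{iw}\mathcal X_w\Big)_{i\in I}:\ \mathcal X_w\in B'(r)\Big\},$$

and it satisfies $\log|\Omega|\ge(K-\eta\tau Q/2)N'\ge(1-\eta)KN'$.

*Grouping the slices.* By (4), there is a set $C\subseteq V_0$ with

$$Q|C|+|V_0\setminus\partial C|\le\eta N_0.$$

Assign each $u\in\partial C\setminus C$ to one *center* $v\in C$ of the form $v=u+1_\alpha$. Divide the indices assigned to each center into *groups* of exactly $K$ members, discarding at most $K-1$ indices per center. The number of indices in no group is at most $|V_0\setminus\partial C|+K|C|\le\eta N_0$. Hence the number $h$ of groups satisfies

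$$(1-\eta)N_0\le hK\le N_0.$$

*Placing a tuple on a group.* Consider a group with center $v$, and write its members as $v-1_{\alpha(i)}$ for $i\in I$. For $w\in U$, let $\xi^w\in\mathbb F^k$ have coordinate $P_{iw}$ in position $\alpha(i)$, and zeros elsewhere. For each element of $\Omega$, fix tensors $\mathcal X_w\in B'(r)$ that produce it, and form

$$\sum_{w\in U}y_v(\xi^w)\otimes\mathcal X_w. \tag{14}$$

This tensor has rank at most $Qr$. By (3), its slices at the members of the group form the chosen element of $\Omega$. Every other nonzero slice lies at $v$ or at a level at most $|v|-2$.

*Counting.* Choose one element of $\Omega$ for each group, and add the tensors (14). Different choices give different sums. To see this, take a group of highest level at which two choices differ. Its members are not centers and belong to no other group. Their slices therefore receive contributions only from this group and from groups of strictly higher level, and the latter contributions agree.

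We have thus constructed $|\Omega|^h\ge q^{(1-\eta)^2N}$ tensors, each of rank at most

$$hQr\le\frac{N_0}K\,Q\,\frac{\tau N'}{\Lambda'}\le\frac N{(1-2\eta)\Lambda'}.$$

Since $\Lambda'=\Lambda-O(1)$, the lemma follows on taking $\eta$ small.

◇

Let $\bar R(\mathbf n)$ be the expected rank of a uniformly random tensor. Let $\gamma_d$ be the maximum of $\bar R(\mathbf n)\Lambda/N$ over the finitely many formats with $d$ modes.

**Lemma 6** *We have $\limsup_{d\to\infty}\gamma_d\le1$.*

*Proof:* Fix $0<\epsilon<1/10$, and let $\ell=\lceil3\ln d/\ln(1/\rho)\rceil$, so that $\rho^\ell\le d^{-3}$. Set aside the first $\ell$ modes, with index set $U$ of size $Q$. Then $N=QN'$ and $\Lambda'=\Lambda-O(\log d)$.

Let $r=(1+\epsilon)N'/\Lambda'$. Apply Theorem 3 to the uniform distribution on $B'(r)$, using the $\ell$ modes set aside as the second format. By Lemma 5, for large $d$ we obtain $I\subseteq U$ with

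$$|I|\ge(1-2\epsilon)Q,\qquad H(\mathcal Y_I)\ge|I|N'-N/d^3. \tag{15}$$

Each column $Pe_w$ of $P$ is a rank-one tensor on the first $\ell$ modes. Hence the tensor with slices $\mathcal Y_u$, namely $\sum_w(Pe_w)\otimes\mathcal X_w$, always has rank at most $Qr$.

For $z\in(L')^I$, let $f(z)$ be the least rank of a tensor in $L$ whose slices indexed by $I$ are given by $z$. For uniform $z$, (15) implies

$$\Pr[f(z)\le Qr]\ge q^{-N/d^3}.$$

The function $f$ depends on at most $N$ scalar coordinates, and changing one of them changes $f$ by at most one. McDiarmid's inequality [19] therefore gives $\Pr[f\le\mathbf Ef-s]\le e^{-2s^2/N}$ for $s\ge0$. Comparing the two bounds, we find

$$\mathbf Ef\le Qr+O(Nd^{-3/2}).$$

Now let $\mathcal A$ be uniform in $L$. Choose a tensor $\tilde{\mathcal A}$ of rank $f(\mathcal A_I)$ that agrees with $\mathcal A$ on the slices in $I$ and depends only on those slices. Each of the remaining slices of $\mathcal A-\tilde{\mathcal A}$ is uniform in $L'$. Decomposing them separately gives

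$$\bar R(\mathbf n)\le Qr+O(Nd^{-3/2})+2\epsilon Q\,\bar R(\mathbf n').$$

Multiplying by $\Lambda/N$, we obtain, for all large $d$,

$$\gamma_d\le1+2\epsilon+3\epsilon\,\gamma_{d-\ell}.$$

Since $3\epsilon<1$, induction shows that $(\gamma_d)$ is bounded. Since $d-\ell\to\infty$, it follows that $\limsup\gamma_d\le(1+2\epsilon)/(1-3\epsilon)$. Finally, let $\epsilon\to0$.

◇

To finish the proof of Theorem 1, let $\mathcal A\in L$ be arbitrary. Set aside its first $j$ modes, and let $\mathcal A_u$ be the resulting $Q\ge2^j$ slices. Let $\mathcal Z$ be a single uniform element of $L'$. Then

$$\mathcal A=\sum_ue_u\otimes(\mathcal A_u+\mathcal Z)-\Big(\sum_ue_u\Big)\otimes\mathcal Z.$$

The all-ones tensor $\sum_ue_u$ has rank one, and every $\mathcal A_u+\mathcal Z$ is uniform. Taking expectations gives $\operatorname{rank}(\mathcal A)\le(Q+1)\bar R(\mathbf n')$, and hence

$$R(\mathbf n)\,\frac\Lambda N\le(1+2^{-j})\,\frac\Lambda{\Lambda'}\,\gamma_{d-j}.$$

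Fix $j$ with $2^{-j}<\epsilon$. By Lemma 6, the right side is at most $1+\epsilon$ for large $d$.

◇

### 3.3 Remarks on the Main Result

**Remark:** Since $(q^n-1)/(q-1)<nq^{n-1}$, the rank in (2) exceeds the parameter count $n^d/(d(n-1)+1)$ by a constant factor. For example, the generic complex $2\times\cdots\times2$ tensor has rank $\lceil2^d/(d+1)\rceil$ [7]. The maximum rank in that format is asymptotically about $1.71$ times as large over $\mathbb F_2$, and about $1.58$ times as large over $\mathbb F_3$.

**Remark:** Theorem 3 serves two purposes. In Lemma 5 it concentrates a small amount of entropy into a few slices, and the tensors (3) arrange many such groups of slices in triangular order. In Lemma 6 it concentrates a small deficit of entropy into a few slices, so that concentration of measure applies to the others.

**Remark:** Consider the linear code whose parity-check matrix is the Kronecker product of the Hamming parity-check matrices with $n_1,\dots,n_d$ rows. Its covering radius is $R(\mathbf n)$. Theorem 1 says that, for fixed $q$ and bounded $n_\alpha\ge2$, this radius is asymptotic to the smallest value allowed by the sphere-covering bound.

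## 4 Restricting the Main Rank Bound to Boolean Functions

We state the Boolean case in Section 4.1 and relate it to earlier work in Section 4.2.

### 4.1 Exclusive-Or Sums of Products

The truth table of a function $f:\{0,1\}^d\to\mathbb F_2$ is a $2\times\cdots\times2$ tensor. The three nonzero vectors of $\mathbb F_2^2$ are the truth tables of $z$, $\bar z$, and $1$. A rank-one tensor is therefore a product of literals, where the empty product is allowed. The rank of $f$ is the least number of such products whose sum modulo 2 is $f$. In this case $N=2^d$ and $M=3^d$, and Theorem 1 takes the following form.

**Theorem 4** *As $d\to\infty$, every Boolean function of $d$ variables is a sum modulo 2 of at most*

$$(1+o(1))\,\frac{2^d}{d\log_2(3/2)}=(1.7095\ldots+o(1))\,\frac{2^d}d$$

*products of literals. All but a vanishing fraction of these functions require at least $(1-o(1))\,2^d/(d\log_2(3/2))$ products.*

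### 4.2 Connections with Earlier Bounds

The largest complexity of a function of $d$ variables in a given model is called the Shannon function of the model. For Boolean circuits, Lupanov [18] showed that the counting bound gives its exact asymptotics. Theorem 4 is the corresponding statement for exclusive-or sums of products.

For this model, the counting argument goes back to Even, Kohavi, and Paz [10], and is usually quoted as the lower bound $2^d/(d\log_23)$. Disregarding the order of the terms, as in (1), replaces $\log_23$ by $\log_2(3/2)$.

Kirichenko [17] proved an upper bound of order $2^d\log d/d$. His construction corrects the coefficients of a polynomial level by level, using a small set $C$ for which $\partial C$ covers the cube below its top vertex. With the asymmetric covering codes of Cooper, Ellis, and Kahng [8], it gives $O(2^d/d)$. The tensors (3) and their triangularity come from this construction.

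That construction cannot by itself reach the constant in Theorem 4. A typical index of the Boolean cube has about $d/2$ lower neighbors, so a covering set has at least $(2-o(1))2^d/d$ elements. Each product then carries about $d/2$ bits. Theorem 2 shows that random products carry nearly $d\log_2(3/2)\approx0.585\,d$ bits when the sum is sparse, and Section 3 extends this rate to every function.

## 5 Conclusion

Over a fixed finite field, the counting bound gives the asymptotically sharp bound on the rank of a tensor in terms of its $\alpha$-ranks, provided that these are bounded and the number of nontrivial modes tends to infinity.

Two questions are not answered here. The first is whether decompositions of this length can be found in time polynomial in the number of entries. The second concerns the opposite regime, in which $d$ is fixed and the dimensions grow. Setting a mode aside is then no longer negligible, and our argument does not determine the maximum rank.
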